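# Limits on Active Calibration of Reachable Sets Under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating a learned reachable set takes rollouts, and active methods such as Approximate Pick-to-Learn try to use fewer by choosing where each one starts. We bound what any such method can gain over random initial states. We assume that a rollout is described by $q$ numbers with a known Gaussian process prior, and we measure risk by the misclassification probability averaged over that prior. When rollouts reveal all $q$ numbers, the best risks from $n$ random and $k$ active rollouts satisfy

$$\sqrt{R_{\rm rand}(n)}\le\sqrt{R_{\rm act}(k)}+\sqrt{8qk/(n+1)}$$

for every mean, kernel, state distribution and success criterion. The last term is optimal up to a constant, and the largest possible saving at risk of order $\epsilon$ is a factor $\Theta(q/\epsilon)$. When rollouts reveal only the reach-avoid value, a generally non-Gaussian max–min of the $q$ numbers, the saving is $O(\log(q/\epsilon)/\epsilon)$. This holds even if the random sampler sees only success or failure, and an example attains $\Omega((\log q)/\epsilon)$.

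## I. INTRODUCTION

A reachable set computed by a learning algorithm has to be checked and corrected against rollouts of the system. Deglurkar, Smith, Li and Tomlin [1] treat this as active learning. They fit a Gaussian process (GP) to the value function and select initial states with an acquisition function. In their experiments, sampling near the estimated boundary and sampling at random take about equally many rollouts, although the former tends to give more accurate sets.

This leaves open how much a better acquisition function could achieve. Counting bits does not settle the question, because one noiseless real number can carry unlimited information. Also, the reach-avoid value is a maximum of minima along a trajectory. Even if the quantities along the trajectory are Gaussian, the value generally is not, so results on scalar GP level sets do not apply.

We compare every active method directly with random sampling. The main idea is that $K$ linear measurements can substantially beat leave-one-out prediction at only $O(K)$ points of any sample. Our contributions, all for a known Gaussian prior on $q$ numbers per rollout, are:

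- We bound the risk of every active method from below by the learning curve of random sampling. The bound has an explicit constant and no logarithm, and it does not depend on the kernel or the state dimension.
- We prove a second bound for methods that observe only the reach-avoid value, as in [1]. Here $q$, and hence the time horizon, enters logarithmically.
- We construct examples showing that the first bound is tight up to a constant and that the factor $\log q$ in the second is necessary.

Section II reviews related work and Section III defines the problem. Section IV states the bounds, Section V gives the examples, and Section VI concludes. Complete proofs are in the Appendix.

## II. RELATED WORK

### A. Calibration and Level Set Estimation

Lin and Bansal [2] calibrate learned reachable sets with IID rollouts. The method of [1] selects rollouts actively by adapting Pick-to-Learn [3]. Both works certify the set they return, whereas we ask how accurate any returned set can be. We do not use the generalization bound of [1].

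For GP level set estimation, the guarantees in [4], [5], [6] are upper bounds for particular algorithms. Mason et al. [7] obtain matching bounds for noisy linear models. Consistency of sequential designs is proved in [8], and for vector-valued processes in [9]. None of these works compares the optimal sequential design with random sampling uniformly over kernels.

### B. Adaptive Versus Random Information

A deterministic learner that asks $k$ binary questions has at most $2^k$ outputs, which ties its cost to that of passive learning [10]. We obtain a similar conclusion for real-valued answers. For linear problems under Gaussian measures, adaptivity does not help at a fixed budget [11], but classification is not a linear problem. For $L_2$ approximation, IID samples from a suitably weighted density are often nearly optimal after logarithmic oversampling [12]. Our samples are unweighted.

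We borrow three ideas. Bounding prediction error through exchangeability and a leave-one-out count is classical [13]. Simulating an adaptive Gaussian experiment from a single Gaussian observation appears in differential privacy [14]. The chain-rule step in Theorem 2 is standard in Bayesian learning [15], [16].

## III. PROBLEM DEFINITION

Let $P$ be any distribution on a standard Borel state space $\mathcal X$, and let $\xi_x$ be the trajectory of a fixed policy from $x$. For a target function $r$, constraint function $c$, discount $\gamma$ and horizon $T$, the value function in [1] is

$$V(x)=\max_{0\le t\le T}\min\Big\{\gamma^t r(\xi_x(t)),\ \min_{0\le s\le t}\gamma^s c(\xi_x(s))\Big\},\tag{1}$$

and the reach-avoid set is $\mathcal S=\{x:V(x)>0\}$.

We describe the rollout from $x$ by a vector $F(x)\in\mathbb R^q$. **Throughout, $F$ is a jointly measurable Gaussian process with known mean and covariance.** Its coordinates may be correlated or degenerate. The set to be learned is $\mathcal S=\{x:F(x)\in A_x\}$ for a known, jointly measurable criterion $A_x\subseteq\mathbb R^q$. Three cases are of interest:

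1. $F=V$ and $q=1$, which is the GP model used in [1].
2. $F(x)$ lists the $q=2T+2$ discounted *margins* in (1).
3. $F(x)$ is the whole trajectory, and $r$ and $c$ are arbitrary.

An *active rule* chooses at most $k$ states, each as a measurable function of a random seed and the earlier observations. It then outputs a set $\hat{\mathcal S}$. Its *risk* is $\mathbb E\,P(\hat{\mathcal S}\triangle\mathcal S)$. Approximate Pick-to-Learn is such a rule for any learner and acquisition function. Its unlabeled pool and calibration states belong to the seed, and $k$ counts the initial, calibration and selected rollouts.

Let $R_{\rm act}(k)$ be the infimum of the risk when each rollout reveals $F(x)$. Let $R_{\rm rand}(n)$ be the Bayes risk from $n$ such rollouts at IID states from $P$. In case 1, it is attained by the sign of the GP posterior mean. The superscript "val" means that a rollout reveals only $V(x)$, and "bit" means that it reveals only whether $x\in\mathcal S$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

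## IV. LIMITS ON ACTIVE CALIBRATION

### A. Rollouts That Reveal the Full Vector

**Theorem 1.** *For every Gaussian prior, criterion and state distribution, and all $k,n\ge0$,*

$$\sqrt{R_{\rm act}(k)}\ \ge\ \sqrt{R_{\rm rand}(n)}-\sqrt{\frac{8qk}{n+1}}.$$

*Proof sketch.* At a random test state, we compare the covariance of $F(x)$ left by the active rule with the one left by the random sample. A trace inequality shows that the first is at least $\rho$ times the second, where $\mathbb E(1-\rho)\le2qk/(n+1)$. This is not yet enough, because the active rule can reduce the covariance exactly when the label is in doubt. We therefore embed its observations in a martingale that starts from the random sampler's posterior. The posterior probability of success moves by at most $\mathbb E(1-\rho)$ in mean square. ∎

Suppose that some rule reaches risk $\epsilon$ with $k$ rollouts. By Theorem 1, any $n\ge8qk/(\eta^2\epsilon)$ random rollouts reach risk $(1+\eta)^2\epsilon$.

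The theorem also converts passive learning curves into active lower bounds. If $R_{\rm rand}(n)=\Omega(n^{-\alpha})$ with $0<\alpha<1$, then taking $n$ of order $(qk)^{1/(1-\alpha)}$ gives $R_{\rm act}(k)=\Omega((qk)^{-\alpha/(1-\alpha)})$. Certificates are limited in the same way, since error at most $\epsilon$ with confidence $1-\beta$ implies risk at most $\epsilon+\beta$.

**Remark 1.** Some assumption on the prior is needed. Give $N$ states independent fair labels, and let the value at one further state encode all of them. One active rollout then has risk zero, while the risk of $n$ uniform rollouts tends to $1/2$ as $N\to\infty$.

### B. Rollouts That Reveal Only the Value

With Gaussian margins, Theorem 1 allows a saving proportional to the horizon. The method of [1], however, records only the number (1) from each rollout. This reduces the dependence on the horizon to a logarithm.

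**Theorem 2.** *Let $V(x)$ be formed from the jointly Gaussian margins $F_1(x),\dots,F_q(x)$ by maxima and minima, and let $\mathcal S=\{V>0\}$. For $1\le k\le n$ and $\nu=k/(n+1)$,*

$$\sqrt{R^{\rm val}_{\rm act}(k)}\ \ge\ \sqrt{R^{\rm bit}_{\rm rand}(n)}-4\sqrt{\nu\log(2q/\nu)}.$$

*Proof sketch.* We run the active rule on a slightly perturbed copy of $F$ that has the same law and almost the same labels. Each observed value equals one of the margins, so the run coincides with one of $q^k$ linear Gaussian experiments. It therefore carries $O(k\log(2q/\nu))$ nats about $F$. By the chain rule, that much information cannot substantially improve many successive predictions from random labels. ∎

For $\eta,\epsilon\in(0,1]$, a rule with risk $\epsilon$ is thus matched to within a factor $(1+\eta)^2$ by $O\big(k\log(2q/(\eta\epsilon))/(\eta^2\epsilon)\big)$ random success-or-failure observations.

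## V. MATCHING EXAMPLES

**Setup.** All examples have a finite state space with the uniform distribution, so a large enough unlabeled pool contains every state with high probability. The value is either $\min_iF_i$, which describes constraints alone, or $\max_iF_i$, which describes a target alone.

**Baselines and Metrics.** The baseline is the Bayes estimator from random rollouts. Fix $\kappa>1$. If $k$ active rollouts reach risk $\epsilon$ and the baseline needs $n$ rollouts to reach risk $\kappa\epsilon$, we call $n/k$ the *saving*.

**Theorem 3.**

*(a) Let $q,k,n\ge1$ with $\nu=qk/n\le1$, and let $w\in[\nu,1]$. Some Gaussian prior has $R_{\rm act}(k)\in[w/3,w/2]$ and*

$$\sqrt{R_{\rm rand}(n)}\ge\sqrt{R_{\rm act}(k)}+\sqrt\nu/20.$$

*(b) For each $\kappa\ge1$ there is $c_\kappa>0$ with the following property. For every $q$ and arbitrarily small $\epsilon$, there are a budget $k$ and a stationary Gaussian prior on a finite abelian group, with $V=\min_iF_i$, such that $R_{\rm act}(k)\le\epsilon$. Every rule that chooses at most $c_\kappa qk/\epsilon$ states in advance, and observes all their margins, has risk at least $\kappa\epsilon$.*

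*(c) Let $q\ge2$, $k\ge1$, $\kappa\ge1$ and $0<\epsilon\le1/(36\kappa^2)$. Some Gaussian prior with $V=\max_iF_i$ has $R^{\rm val}_{\rm act}(k)\le\epsilon$ and*

$$R^{\rm val}_{\rm rand}(n)\ge\kappa\epsilon\quad\text{for all }n\le\frac{k\lfloor\log_2q\rfloor}{72\kappa^2\epsilon}.$$

**Results and Discussion.** Part (a) shows that the square-root form of Theorem 1 is needed at every risk level from order $qk/n$ up to a constant. Part (b) shows that the full saving can come from adaptivity itself, since it holds against the best fixed design. The table gives the largest saving over Gaussian priors, for fixed $\kappa>1$ and small $\epsilon$.

| A rollout reveals | Upper bound | Attained |
|---|---|---|
| a Gaussian value | $O(1/\epsilon)$ | $\Omega(1/\epsilon)$ |
| all $q$ Gaussian margins | $O(q/\epsilon)$ | $\Omega(q/\epsilon)$ |
| their max–min value | $O(\log(q/\epsilon)/\epsilon)$ | $\Omega((\log q)/\epsilon)$ |

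The last row matches when $q$ is at least a fixed positive power of $1/\epsilon$. We do not know whether the factor $\log(1/\epsilon)$ is needed for smaller $q$.

## VI. CONCLUSIONS

Under the GP model of [1], no acquisition function saves more than a factor of order $1/\epsilon$ over random sampling. With Gaussian margins, the possible saving grows linearly with the horizon if all margins are recorded, and only logarithmically if they are reduced to the value.

These statements average over a correctly specified prior, and we do not claim that the Bayes estimator is efficient to compute outside case 1. A GP prior on nonlinear dynamics generally gives non-Gaussian trajectories, and whether Theorem 1 extends to that setting remains open.

## APPENDIX

We first state four lemmas, then prove them and the theorems. Active rules may be taken deterministic, by fixing a seed whose risk is at most the average. We use two standard facts.

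**Sequential conditioning.** Given the history $H_t$ of $t$ adaptively chosen observations, a GP has the same Gaussian posterior as if the observed locations had been fixed in advance (by induction on $t$; see [8, Sec. 2.3]). So $F(x)\mid H_t\sim N(m_t,\Sigma_t)$, the matrix $\Sigma_{t+1}\preceq\Sigma_t$ is a function of $H_t$, and $m_{t+1}\mid H_t\sim N(m_t,\Sigma_t-\Sigma_{t+1})$.

**Gebelein's inequality** [17]. If $G,G'$ are IID centered Gaussian vectors, $s\in[0,1]$ and $f$ is bounded and measurable, then

$$\operatorname{Var}\mathbb E\big[f(\sqrt s\,G+\sqrt{1-s}\,G')\mid G\big]\le s\operatorname{Var}f(G).$$

### A. Theoretical Statements

For positive semidefinite matrices, define $\rho(\Sigma,\Gamma)=\max\{s\in[0,1]:\Sigma\succeq s\Gamma\}$.

**Lemma 1.** *Fix states $x_0,\dots,x_n$ and $K$ scalar variables that are jointly Gaussian with $F$. Let $\Sigma^{(i)}$ be the covariance of $F(x_i)$ given these variables. Let $\Gamma^{(i)}$ be its covariance given $(F(x_j))_{j\ne i}$. Then*

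$$\sum_{i=0}^n\big(1-\rho(\Sigma^{(i)},\Gamma^{(i)})\big)\le2K.$$

**Lemma 2.** *Let $p,p'$ be the conditional probabilities of an event given σ-fields $\mathcal G\subseteq\mathcal G'$. Let $b=\mathbb E\min(p,1-p)$ and $b'=\mathbb E\min(p',1-p')$. Then*

$$\sqrt b\le\sqrt{b'}+2\sqrt{\mathbb E(p'-p)^2}.$$

For the next lemma, fix $x$ with $F(x)\sim N(m_0,\Sigma_0)$, and a deterministic matrix $0\preceq\Gamma\preceq\Sigma_0$. Let $b_x(\Gamma)$ be the Bayes error for deciding from $Y$ whether $Y+G\in A_x$, where $Y\sim N(m_0,\Sigma_0-\Gamma)$ and $G\sim N(0,\Gamma)$ are independent. This is the Bayes error at $x$ of any fixed design that leaves covariance $\Gamma$.

**Lemma 3.** *If an active rule misclassifies $x$ with probability $e(x)$ and leaves the random covariance $\Sigma_k$ at $x$, then*

$$\sqrt{b_x(\Gamma)}\le\sqrt{e(x)}+2\sqrt{\mathbb E[1-\rho(\Sigma_k,\Gamma)]}.$$

For the last lemma, let $\mu=\mathbb EF$, let $\tilde F$ be an independent copy of $F$, and for $\theta\in(0,\pi/2)$ put

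$$F'=\mu+\cos\theta\,(F-\mu)+\sin\theta\,(\tilde F-\mu).$$

The process $F'$ has the same law as $F$.

**Lemma 4.** *In the setting of Theorem 2, run a rule that observes $k$ values on $F'$. Its history $H$ has mutual information $I(H;F)\le k\log(2q^3/\sin\theta)$.*

### B. Proof of Lemma 1

We work in the Hilbert space of centered square-integrable random variables. Let $\Pi$ be the orthogonal projection onto the span of the $K$ centered variables.

Write $\rho_i=\rho(\Sigma^{(i)},\Gamma^{(i)})$ and $J=\{i:\rho_i<1\}$. For $i\in J$, choose $s_i\in(\rho_i,1)$. By the definition of $\rho_i$, there is $a_i\in\mathbb R^q$ with

$$a_i^\top\Gamma^{(i)}a_i=1,\qquad a_i^\top\Sigma^{(i)}a_i<s_i.$$

Put $v_i=a_i^\top(F(x_i)-\mathbb EF(x_i))$. The second relation says that $\|v_i-\Pi v_i\|<\sqrt{s_i}$. The first implies that $v_i$ is at distance at least $1$ from the span of the other $v_j$.

Hence the $v_i$ form a basis of their span $\mathcal V$. Let $(u_i)$ be the dual basis in $\mathcal V$. The norm of $u_i$ is the reciprocal of the distance just mentioned, so $\|u_i\|\le1$. Therefore

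$$1=\langle v_i,u_i\rangle\le\langle\Pi v_i,u_i\rangle+\sqrt{s_i}.$$

The sum $\sum_{i\in J}\langle\Pi v_i,u_i\rangle$ is the trace of the compression of $\Pi$ to $\mathcal V$. That compression is a positive semidefinite contraction of rank at most $K$, so its trace is at most $K$. Thus $\sum_{i\in J}(1-\sqrt{s_i})\le K$. Let $s_i\downarrow\rho_i$ and use $1-\rho\le2(1-\sqrt\rho)$. ∎

### C. Proof of Lemma 2

Let $E$ be the event that the two Bayes decisions differ. On $E$ one of them is wrong, so $\Pr(E)\le b+b'$. Also, $1/2$ lies between $p$ and $p'$ on $E$. By Cauchy–Schwarz,

$$b-b'=\mathbb E\big[|2p'-1|\mathbf 1_E\big]\le2\,\mathbb E\big[|p'-p|\mathbf 1_E\big]\le2\sqrt{\mathbb E(p'-p)^2}\,\big(\sqrt b+\sqrt{b'}\big).$$

If $b=0$ there is nothing to prove. Otherwise, divide by $\sqrt b+\sqrt{b'}$. ∎

### D. Proof of Lemma 3

Let $\rho_t=\rho(\Sigma_t,\Gamma)$. This sequence is nonincreasing, $\rho_0=1$, and $\rho_{t+1}$ is a function of $H_t$.

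*Step 1: a coupling.* Let $\mathsf L_t$ be the law of a pair $(H_t,Y)$ in which $H_t$ is the history of the rule and

$$Y\mid H_t\sim N(m_t,\Sigma_t-\rho_t\Gamma).$$

On a new probability space we construct pairs $(H_t,Y_t)\sim\mathsf L_t$, beginning with the empty history and $Y_0\sim N(m_0,\Sigma_0-\Gamma)$. Given the construction up to time $t$, draw a fresh $G_{t+1}\sim N(0,\Gamma)$ and set

$$Y_{t+1}=Y_t+\sqrt{\rho_t-\rho_{t+1}}\;G_{t+1}.$$

Then $Y_{t+1}\mid H_t\sim N(m_t,\Sigma_t-\rho_{t+1}\Gamma)$. Under $\mathsf L_{t+1}$, the variable $Y$ has this same law given $H_t$, because $m_{t+1}\mid H_t\sim N(m_t,\Sigma_t-\Sigma_{t+1})$. Using fresh randomness, extend $H_t$ to $H_{t+1}$ according to the conditional law under $\mathsf L_{t+1}$ given $H_t$ and $Y=Y_{t+1}$. This gives $(H_{t+1},Y_{t+1})\sim\mathsf L_{t+1}$.

Finally, draw a fresh $G_{k+1}\sim N(0,\Gamma)$ and put $Z=Y_k+\sqrt{\rho_k}\,G_{k+1}$. Then $Z\mid H_k\sim N(m_k,\Sigma_k)$, so $(H_k,Z)$ has the joint law of the true history and $F(x)$.

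Let $\mathcal G_t=\sigma(H_s,Y_s:s\le t)$. Since $\rho_{t+1}$ is $\mathcal G_t$-measurable, backward induction gives

$$Z\mid\mathcal G_t\sim N(Y_t,\rho_t\Gamma).\tag{2}$$

The Bayes error for the event $Z\in A_x$ is therefore $b_x(\Gamma)$ given $\mathcal G_0$. Given $\mathcal G_k$ it is at most $e(x)$, because the rule's decision is a function of $H_k$.

*Step 2: the martingale.* Let $p_t=\Pr(Z\in A_x\mid\mathcal G_t)$. When $\rho_t>0$, apply Gebelein's inequality conditionally on $\mathcal G_t$, with $f(g)=\mathbf 1\{Y_t+\sqrt{\rho_t}\,g\in A_x\}$ and $s=1-\rho_{t+1}/\rho_t$. By (2), this gives

$$\operatorname{Var}(p_{t+1}\mid\mathcal G_t)\le\frac{\rho_t-\rho_{t+1}}{4\rho_t}.$$

Let $\tau$ be the last $t\le k$ with $\rho_t\ge1/2$. It is a stopping time, because $\rho_{t+1}$ is known at time $t$. Summing the variances over $t<\tau$ yields

$$\mathbb E(p_\tau-p_0)^2\le\tfrac12\mathbb E(1-\rho_k).$$

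On $\{\tau<k\}$ we have $1-\rho_k>1/2$, so

$$\mathbb E(p_k-p_\tau)^2\le\tfrac14\Pr(\tau<k)\le\tfrac12\mathbb E(1-\rho_k).$$

The two increments are orthogonal. Hence $\mathbb E(p_k-p_0)^2\le\mathbb E(1-\rho_k)$, and Lemma 2 completes the proof. ∎

### E. Proof of Lemma 4

For $\iota\in\{1,\dots,q\}^k$, let $H^\iota$ be the history obtained when the rule's $t$-th query $x_t$ is answered by the margin $F'_{\iota_t}(x_t)$. Given the earlier answers, this answer $y_t$ is Gaussian, say $N(a_t,s_t^2)$.

Given $F$ as well, observing a coordinate of $F'$ is equivalent to observing the same coordinate of $\tilde F$. So $y_t$ is then Gaussian with variance $s_t^2\sin^2\theta$. Steps with $s_t=0$ are determined by the earlier answers and contribute nothing. Multiplying the density ratios of the other steps, the law of $(F,H^\iota)$ has density at most

$$(\sin\theta)^{-k}e^{\chi_\iota/2},\qquad\chi_\iota=\sum_{t:\,s_t>0}\frac{(y_t-a_t)^2}{s_t^2},$$

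with respect to the product of its marginals. Each standardized answer is conditionally standard normal, so $\mathbb Ee^{\chi_\iota/4}\le2^{k/2}$.

In the actual run, every observed value equals some margin. Let $\iota^*_t$ be the least such index at step $t$, so that $H=H^{\iota^*}$. Let $\mathsf Q$ be the law obtained by drawing $\iota$ uniformly and then drawing a history from the law of $H^\iota$.

For each $\iota$, the law of $(F,H)$ restricted to $\{\iota^*=\iota\}$ is at most the law of $(F,H^\iota)$. Thus $(F,\iota^*,H)$ has density at most $(q/\sin\theta)^ke^{\chi_{\iota^*}/2}$ with respect to $\operatorname{law}(F)\otimes\mathsf Q$. Mutual information is at most the relative entropy to any product measure, so

$$I(H;F)\le k\log(q/\sin\theta)+\tfrac12\mathbb E\chi_{\iota^*}.$$

Finally, Jensen's inequality gives

$$\tfrac14\mathbb E\chi_{\iota^*}\le\log\sum_\iota\mathbb Ee^{\chi_\iota/4}\le k\log(\sqrt2\,q),$$

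and the lemma follows. ∎

### F. Proof of Theorem 1

Fix an active rule with risk $R$. Let $X_0,\dots,X_n$ be IID from $P$ and independent of $F$. Let $\Gamma$ be the covariance of $F(X_0)$ left by observing $F$ at $X_1,\dots,X_n$. It depends only on the states, and

$$R_{\rm rand}(n)=\mathbb E\,b_{X_0}(\Gamma),\qquad R=\mathbb E\,e(X_0).$$

Apply Lemma 3 conditionally on the states, and then Minkowski's inequality:

$$\sqrt{R_{\rm rand}(n)}\le\sqrt R+2\sqrt{\mathbb E\big[1-\rho(\Sigma_k(X_0),\Gamma)\big]}.$$

The states queried by the rule are independent of $X_0,\dots,X_n$. Once they are fixed, $\Sigma_k(x)$ is the covariance of $F(x)$ given a fixed list of $qk$ Gaussian variables. Since the $X_i$ are exchangeable, Lemma 1 bounds the last expectation by $2qk/(n+1)$. Taking the infimum over rules proves the theorem. ∎

### G. Proof of Theorem 2

Fix a rule with risk $R$, set $\theta=\nu/q\le1$, and let $H$ be its history on $F'$.

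For fixed $x$ and $i$, the variables $F_i(x)$ and $F_i'(x)$ have equal means and variances. If the variance is zero, they coincide. Otherwise they have correlation $\cos\theta$, and their sum and difference are independent. Their signs differ only if the sum is no larger in absolute value than the difference. This is most likely when the mean is zero, and it then has probability $\theta/\pi$.

The signs of the margins determine the label. So the set computed from $H$ has risk at most $R+\nu/\pi$ for the true set $\mathcal S$. Since $\sin\theta\ge2\theta/3$, Lemma 4 gives

$$I(H;F)\le k\log(3q^4/\nu)\le4kL,\qquad L=\log(2q/\nu).$$

Let $X_1,\dots,X_{n+1}$ be IID from $P$ and independent of $(F,H)$. Put $B_j=\mathbf 1\{X_j\in\mathcal S\}$ and $\mathcal G_j=\sigma(X_1,B_1,\dots,X_j,B_j,X_{j+1})$. By the chain rule and data processing,

$$\sum_{j=0}^nI(H;B_{j+1}\mid\mathcal G_j)\le I(H;F).$$

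Some term is therefore at most $4\nu L$. For that $j$, let $p$ and $p'$ be the probabilities that $B_{j+1}=1$ given $\mathcal G_j$ and given $(\mathcal G_j,H)$. Pinsker's inequality gives $\mathbb E(p'-p)^2\le2\nu L$. The Bayes risk is nonincreasing in the sample size, so Lemma 2 yields

$$\sqrt{R^{\rm bit}_{\rm rand}(n)}\le\sqrt{R^{\rm bit}_{\rm rand}(j)}\le\sqrt{R+\nu/\pi}+\sqrt{8\nu L}\le\sqrt R+4\sqrt{\nu L}.$$

The last step uses $L\ge\log2$. ∎

### H. Proof of Theorem 3

In (a) and (c), the space has $N$ states. There are $k$ *probe* states and a fixed number of equal *cells*, whose total mass tends to $w$ as $N\to\infty$. At all other states every margin equals $1$. A random sample of fixed size contains a probe or the test state with probability $o(1)$.

**Part (a).** Take $qk$ cells with independent standard normal variables $Z_1,\dots,Z_{qk}$. The margins of the $k$ probes list these variables. At a state $x$ in cell $i$, all margins equal $Z_i+\sigma W_x$, where the $W_x$ are further independent standard normals and $\sigma^2=4w/\nu\ge4$. Put $s=(1+\sigma^2)^{-1/2}$, so that

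$$\sqrt{\nu/(5w)}\le s\le1/\sqrt5.$$

Two centered Gaussians with correlation $s$ have different signs with probability $\frac12-\frac1\pi\arcsin s$. Querying the probes reveals every $Z_i$, and no rule sees more than $k$ of the $W_x$. Hence

$$R_{\rm act}(k)\to w\big(\tfrac12-\tfrac1\pi\arcsin s\big)\in(w/3,w/2).$$

If a random sample contains $j$ distinct states of the test cell, the posterior mean has correlation $s\sqrt{j/(j+\sigma^2)}$ with the test value. We have $\mathbb Ej\le w/\nu+o(1)$, so

$$\mathbb E\sqrt{j/(j+\sigma^2)}\le\sqrt{\mathbb Ej}/\sigma\le\tfrac12+o(1).$$

Convexity of $\arcsin$ on $[0,1]$ now gives

$$R_{\rm rand}(n)-R_{\rm act}(k)\ge\frac{w\arcsin s}{2\pi}-o(1)\ge\frac{\sqrt{w\nu}}{2\pi\sqrt5}-o(1).$$

Both risks are at most $w/2+o(1)$. Their square roots therefore differ by at least $\sqrt\nu/(2\pi\sqrt{10})-o(1)$, and $2\pi\sqrt{10}<20$.

**Part (b).** Let $\mathcal X=(\mathbb Z_d\times\mathbb Z_b)^q$. For $x=((u_i,y_i))_{i\le q}$, put

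$$F_i(x)=a+Z_{i,u_i}+\sigma W_{i,u_i,y_i},\qquad\Phi(a)^q=\tfrac12,\qquad\sigma=\frac1{b\,\varphi(a)},$$

where all $Z$ and $W$ variables are independent standard normals. This prior is stationary. Choose a positive integer $A$ with $e^{-A^2/4}\le1/(52\kappa)$, and set

$$\epsilon=\frac q{13\kappa b},\qquad k=(1+3A)d.$$

We take $b$ large and then $d$ large. Below, $o(1)$ refers to $b\to\infty$.

*The active rule.* With $d$ rollouts, observe $U_{i,u}=a+Z_{i,u}+\sigma W_{i,u,0}$ for all $i$ and $u$. Call $(i,u)$ *doubtful* if $|U_{i,u}|\le A\sigma$, which has probability $(2A+o(1))/b$. Next, observe all $b$ values of margin $i$ for each doubtful pair. One rollout supplies one chosen value for every $i$ at once. By the law of large numbers, $3Ad$ rollouts suffice with probability tending to $1$ as $d\to\infty$; otherwise the rule stops at its budget. For pairs that are not doubtful, it uses the sign of $U_{i,u}$.

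Suppose that this sign is wrong at $x$. Then $y_i\ne0$, and $\Delta=F_i(x)-U_{i,u_i}$ satisfies $|\Delta|\ge A\sigma$. Moreover, the average of $F_i(x)$ and $U_{i,u_i}$ lies within $|\Delta|/2$ of zero. That average has law $N(a,1+\sigma^2/2)$ and is independent of $\Delta\sim N(0,2\sigma^2)$. By dominated convergence, the probability is at most

$$(1+o(1))\,\varphi(a)\,\mathbb E\big[|\Delta|\,\mathbf 1\{|\Delta|\ge A\sigma\}\big]=\frac{(2+o(1))e^{-A^2/4}}{\sqrt\pi\,b}\le\frac1{26\kappa b}.$$

Summing over $i$ gives $\epsilon/2$. So the risk is at most $\epsilon$ for large $d$.

*Designs chosen in advance.* Fix at most $db/2$ states. For a uniform test state $x$, let $E_i$ be the event that

- no design state has $(u_i,y_i)$ as its $i$-th component,
- $|a+Z_{i,u_i}|\le\sigma$, and
- $F_l(x)>0$ for all $l\ne i$.

These conditions are independent, with probabilities at least $\frac12$, $(2-o(1))/b$ and $\frac12-o(1)$. Also, $\Pr(E_i\cap E_l)=O(b^{-2})$ for $i\ne l$.

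On $E_i$, the label is determined by the sign of $F_i(x)$. The unobserved variable $W_{i,u_i,y_i}$ gives each sign a conditional probability of at least $\Phi(-1)>0.158$. By Bonferroni's inequality, the risk is at least

$$(\Phi(-1)-o(1))\frac q{2b}\ge\frac q{13b}=\kappa\epsilon.$$

Averaging extends this to randomized designs. Finally, $db/2=c_\kappa qk/\epsilon$ with $c_\kappa=1/(26\kappa(1+3A))$.

**Part (c).** Put $\ell=\lfloor\log_2q\rfloor$, $\lambda=1/(6\kappa)$ and $w=\epsilon/\lambda^2\le1$. Choose $a$ with $\Phi(-a)=\lambda2^{-\ell}$. There are $k$ independent blocks. Each has one probe, $\ell$ cells, and independent standard normals $G_i$ for $0\le i<2^\ell$. For a large number $M$, define

$$V=\max_iM^i(G_i-a)\ \text{ at the probe},\qquad V=\max_{i:\ \text{bit }j\text{ of }i\text{ is }1}(G_i-a)\ \text{ on cell }j.$$

Repeat margins as needed to have exactly $q$. In each block, two or more of the $G_i$ exceed $a$ with probability at most $\lambda^2/2$. Exactly one does with probability at least $\lambda(1-\lambda)$.

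*The active rule.* Query the probes. A negative value shows that all cells of the block lie outside $\mathcal S$. If exactly one $G_i$ exceeds $a$, then $i$ is the integer nearest to $\log_MV$ with probability tending to $1$ as $M\to\infty$. The bits of $i$ then label the cells. For large $M$ and $N$, the risk is at most $w\lambda^2=\epsilon$.

*Random rollouts.* Let $n\le k\ell/(2w)=k\ell/(72\kappa^2\epsilon)$, and let the test state lie in cell $j$ of some block. With probability at least $\frac12-o(1)$, the sample misses both this cell and the block's probe.

In that case, permute the block's variables by flipping bit $j$ of their indices. This preserves the prior and every observed value. It reverses the test label whenever exactly one $G_i$ exceeds $a$. So any estimator errs with conditional probability at least $\lambda(1-\lambda)/2$, and for large $N$,

$$R^{\rm val}_{\rm rand}(n)\ge\frac{w\lambda(1-\lambda)}4-o(1)\ge\tfrac54\kappa\epsilon-o(1)\ge\kappa\epsilon.\qquad∎$$
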